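\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\stmt}[3]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{%
\begin{#1}\label{#2}#3\end{#1}}}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\nr}[1]{\|#1\|_r}
\newcommand{\nc}[1]{\|#1\|_c}
\newcommand{\nd}[1]{\|#1\|_\diamond}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\ARp}{\textsf{AR$2p$GN}}

\title{Second-Order Adaptive Regularization of Arbitrary Degree\\
with Non-Smooth Norms, and its Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

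\begin{document}
\maketitle

\begin{abstract}
An adaptive regularization algorithm (\ARp) is proposed for finding approximate
second-order minimizers of a function whose $p$-th derivative is Lipschitz
continuous in a general, possibly non-smooth, norm. The second-order theory of
Gratton and Toint for such norms is limited to $p=2$ and gives
$\calO(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$ evaluations. It is shown that
$\calO(\max[\epsilon_1^{-(p+1)/p},(K/\epsilon_2)^{(p+1)/(p-1)}])$ evaluations
suffice for every $p\ge2$, where $K$ is a martingale constant of the norms used
for smoothness and curvature. For Euclidean curvature, one may take $K=1$ for
every norm bounded by the Euclidean one, such as the $\ell_\infty$ and spectral
norms. For $p\le3$, a variant of the algorithm removes $K$ for all norms. For
$p\ge4$ this is proved impossible: the bound, including the power of $K$, is
optimal among deterministic methods, and no dimension-independent deterministic
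bound exists when both smoothness and curvature are measured in $\ell_1$, or both
in $\ell_\infty$. Randomization is finally shown to reduce the power of $K$ to one.
\end{abstract}

\section{Introduction}

We study how many evaluations of a nonconvex function $f$ and of its first $p$
derivatives are needed to find an approximate second-order solution of
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
that is, a point where the gradient has size at most $\epsilon_1$ and the
curvature is at least $-\epsilon_2$. In the Euclidean norm, the answer is well
understood. Following \cite{NP,BGMST}, Cartis, Gould and Toint \cite{CGT2} proved
that adaptive regularization needs
\begin{equation}\label{euclid}
\calO\Big(\max\big[\epsilon_1^{-(p+1)/p},\,\epsilon_2^{-(p+1)/(p-1)}\big]\Big)
\end{equation}
evaluations when the $p$-th derivative is Lipschitz continuous. Euclidean lower
bounds can be found in \cite{CDHS,CGTsharp,ACDFSS}.

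Transferring \eqref{euclid} to another norm by norm equivalence may cost a power
of $n$. Gratton and Toint \cite{GTa,GTb} avoided this cost by regularizing with
the given norm, even if it is non-smooth. Their first-order bound holds for every
$p$. Their second-order bound,
$\calO(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$, is for $p=2$ only, with curvature
measured in the given norm in \cite{GTa} and in the Euclidean norm in \cite{GTb}.
The other high-order analyses in general norms that we know of concern first-order
points \cite{GJT} or convex problems \cite{CGM}, while the recent second-order
results of \cite{GL} use a Riemannian inner product.

The restriction to $p=2$ reflects a real difficulty. The Hessian of a quadratic
is constant, so its negative curvature can be exploited by a long step, which
overcomes the kinks of the norm. The negative curvature of a polynomial of higher
degree may persist over a tiny distance only, and a kink can then hide it.

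We treat here every degree $p\ge2$ and every pair of norms for smoothness and
curvature. If $L$ is the Lipschitz constant and $\Delta$ bounds the initial
optimality gap, our bound (Theorem~\ref{main}) is of the order of
\begin{equation}\label{calN}
\calN(L,K)=\Delta\,\max\left[L^{\frac1p}\Big(\frac1{\epsilon_1}\Big)^{\frac{p+1}{p}},\;
L^{\frac2{p-1}}\Big(\frac{K}{\epsilon_2}\Big)^{\frac{p+1}{p-1}}\right],
\end{equation}
where $K$ is defined in \eqref{Kdef} below. In the setting of \cite{GTb}, we may
take $K=1$ for every norm bounded by the Euclidean one. Both exponents of that
paper are then improved for every $p\ge3$, with no dependence on $n$ and no
Euclidean Lipschitz assumption.

We also determine when $K$ is needed. It can be removed if $p\le3$
(Theorem~\ref{low-degree}). If $p\ge4$, no deterministic method improves on
\eqref{calN} over the class of norms with a given $K$ (Theorem~\ref{sharp} and
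Corollary~\ref{minimax}), and the cost must grow with $n$ for the $\ell_1$ and
$\ell_\infty$ norms (Theorem~\ref{lq}). Thus the independence of the norm found
in \cite{GTa} extends to $p=3$ and no further.

Several of our tools are borrowed. The renorming in Lemma~\ref{renorm} is
Pisier's \cite{Pisier}, and obtaining second-order information from a smooth
equivalent norm is the idea of the variational principle of Borwein and Preiss
\cite{BP}. The symmetric curvature step of Section~\ref{low-s} comes from
\cite[Lemma~4]{guilty} (see also \cite{YXG}). The lower bounds use resisting
oracles \cite{NY,CDHS}, and the second one uses a smoothed maximum in the manner
of \cite{GN,CGM}.

Section~\ref{algo-s} describes the algorithm and Section~\ref{compl-s} bounds its
complexity. Section~\ref{low-s} deals with $p\le3$. The lower bounds are proved
in Section~\ref{lower-s}, a randomized variant is analyzed in
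Section~\ref{rand-s}, and Section~\ref{disc-s} lists some open questions.

\section{A second-order adaptive regularization of arbitrary degree}\label{algo-s}

Let $p\ge2$, and let $\nr{\cdot}$ and $\nc{\cdot}$ be two norms on $\R^n$. For a
tensor $A$ of order $j$ and a symmetric matrix $H$, we set
\[
\|A\|_{r,j}=\max_{\nr{v_1}=\dots=\nr{v_j}=1}|A[v_1,\dots,v_j]|
\quad\text{and}\quad
\lambda_c[H]=\min_{\nc{v}=1}\pd{Hv,v},
\]
so that $\|\cdot\|_{r,1}$ is the dual of $\nr{\cdot}$.\footnote{The maximum is
restricted to $v_1=\dots=v_j$ in \cite{GTb}. By polarization, the two definitions
differ by a factor at most $j^j/j!\le e^j$ for symmetric tensors, which changes
\eqref{calN} by at most an absolute constant.}
We call $x$ an \emph{$(\epsilon_1,\epsilon_2)$-point} if
\begin{equation}\label{goal}
\|\nabla f(x)\|_{r,1}\le\epsilon_1
\quad\text{and}\quad
\lambda_c[\nabla^2f(x)]\ge-\epsilon_2 .
\end{equation}
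We write $c=2$ for Euclidean curvature, where $\lambda_c$ is the smallest
eigenvalue, and $c=r$ when the two norms coincide. An \emph{evaluation} returns
$f$ and its first $p$ derivatives at one point $x$, and hence the Taylor
polynomial $T_{f,p}(x,s)=\sum_{j=0}^p\nabla^jf(x)[s]^j/j!$.

We first define the constant linking the two norms. A \emph{dyadic martingale} is
a finite sum $Z=d_1+\dots+d_m$ with $d_i=\xi_iv_i(\xi_1,\dots,\xi_{i-1})$, where
the $\xi_i$ are independent uniform signs and the $v_i$ take values in $\R^n$.
We put $V(Z)=\sum_i\E\nc{d_i}^2$ and let $K_{r,c}$ be the smallest constant such
that
\begin{equation}\label{Kdef}
\E\nr{Z}^2\le K_{r,c}\,V(Z)\quad\text{for all dyadic martingales }Z.
\end{equation}
It is finite because $\E\|Z\|_2^2=\sum_i\E\|d_i\|_2^2$, and $K_{r,r}$ is the square
of the (dyadic) martingale type~2 constant of $\nr{\cdot}$. From now on, $K$ is
any upper bound on $K_{r,c}$. Taking $m=1$ gives
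\begin{equation}\label{compare}
\nr{v}^2\le K\nc{v}^2\quad\text{for all }v.
\end{equation}
The next lemma, which is Pisier's construction written for two norms, rounds off
the kinks of $\nr{\cdot}$ while changing its values by a factor at most $\sqrt2$.

\stmt{lemma}{renorm}{There is a norm $\nd{\cdot}$ such that, for all $s,v\in\R^n$,
\begin{equation}\label{diamond}
\nr{s}\le\nd{s}\le\sqrt2\,\nr{s}
\quad\text{and}\quad
\nd{s+v}^2+\nd{s-v}^2\le2\nd{s}^2+4K\nc{v}^2 .
\end{equation}
If $c=2$ and $\nr{\cdot}\le\chi\|\cdot\|_2$, one may take $K=\chi^2$ and
\begin{equation}\label{moreau}
\nd{s}^2=2\min_{y\in\R^n}\big(\nr{s-y}^2+\chi^2\|y\|_2^2\big).
\end{equation}}

\begin{proof}
Let $U(s)=\sup_Z\{\E\nr{s+Z}^2-2KV(Z)\}$, the supremum being over all dyadic
martingales. The choice $Z=0$ gives $U(s)\ge\nr{s}^2$, while
$\nr{s+Z}^2\le2\nr{s}^2+2\nr{Z}^2$ and \eqref{Kdef} give $U(s)\le2\nr{s}^2$.
The function $U$ is convex, and replacing $Z$ by $tZ$ shows that $U(ts)=t^2U(s)$.
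Hence $\nd{s}=\sqrt{U(s)}$ is a norm. Given martingales $Z_+$ and $Z_-$, consider
the one which first moves by $\pm v$ and then follows $Z_\pm$. It shows that
\[
U(s)\ge\frac12\sum_\pm\Big(\E\nr{s\pm v+Z_\pm}^2-2KV(Z_\pm)\Big)-2K\nc{v}^2 ,
\]
and taking suprema over $Z_\pm$ completes the proof of \eqref{diamond}.

In the Euclidean case, $\E\nr{Z}^2\le\chi^2\E\|Z\|_2^2=\chi^2V(Z)$. The right-hand
side of \eqref{moreau} is convex, even and homogeneous of degree two. It is at
most $2\nr{s}^2$ (take $y=0$) and at least
$2\min_y(\nr{s-y}^2+\nr{y}^2)\ge\nr{s}^2$. If $y$ is optimal for $s$, using
$y\pm v$ for $s\pm v$ and the parallelogram law gives the second part of
\eqref{diamond}.
\end{proof}

Formula \eqref{moreau} is a Moreau envelope, and computing it is a convex problem.
Explicit choices also exist for $c=r$. For $2\le q<\infty$, the inequality
$\|s+v\|_q^2+\|s-v\|_q^2\le2\|s\|_q^2+2(q-1)\|v\|_q^2$ (see \cite{BCL}) allows
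$K=q-1$ and $\nd{\cdot}=\|\cdot\|_q$ for the $\ell_q$ norm. For the $\ell_\infty$
norm and $n\ge2$, it allows $K=4\log_2n$ and $\nd{\cdot}=\|\cdot\|_q$ with
$q=2\log_2n$.

Our model at the iterate $x_k$ is
\begin{equation}\label{model}
m_k(s)=T_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\nd{s}^{p+1}.
\end{equation}
Given a constant $\theta>2$, we associate with each $\sigma>0$ a radius and a
target decrease,
\begin{equation}\label{target}
\delta(\sigma)=\min\left[\Big(\frac{p!\,\epsilon_1}{(\theta+1)\sigma}\Big)^{\frac1p},
\Big(\frac{(p-1)!\,\epsilon_2}{(\theta+1)K\sigma}\Big)^{\frac1{p-1}}\right],
\qquad
D(\sigma)=\frac{\sigma\,\delta(\sigma)^{p+1}}{2(p+1)!}.
\end{equation}

\stmt{algorithm}{alg}{\textbf{Second-Order Regularization of Degree $p$ with
General Norms (\ARp)}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, $\sigma_0>0$, $\theta>2$ and
$0<\gamma_1\le1<\gamma_2$. Evaluate at $x_0$, and return it if it satisfies
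\eqref{goal}. Set $k=0$.
\item[Step 1: Step calculation.] Find $s_k$ such that
\begin{align}
m_k(s_k)&\le m_k(0),\label{t0}\\
\|\nabla_sT_{f,p}(x_k,s_k)\|_{r,1}&\le\frac{\theta\sigma_k}{p!}\nd{s_k}^p,\label{t1}\\
\lambda_c[\nabla_s^2T_{f,p}(x_k,s_k)]&\ge-\frac{\theta K\sigma_k}{(p-1)!}\nd{s_k}^{p-1}.\label{t2}
\end{align}
\item[Step 2: Termination test.] Evaluate at $x_k+s_k$, and return this point if
it satisfies \eqref{goal}.
\item[Step 3: Update.] If $f(x_k+s_k)\le f(x_k)-D(\sigma_k)$, call the iteration
\emph{successful}, set $x_{k+1}=x_k+s_k$ and choose
$\sigma_{k+1}\in[\gamma_1\sigma_k,\sigma_k]$. Otherwise set $x_{k+1}=x_k$ and
$\sigma_{k+1}=\gamma_2\sigma_k$. Return to Step~1 with $k+1$ in place of $k$.
\end{description}}

As in \cite{GTa,GTb}, the tests use no derivative of the regularization term, and
\eqref{t1} is the test introduced there. Step~3 replaces the usual ratio test by
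a decrease which depends on the requested accuracy (a related safeguard on the
step length is used in \cite{CGTuniv}). This removes the need for a lower bound
on $\sigma_k$ and gives the optimal power of the Lipschitz constant, which the
algorithm does not need to know.

To see that Step~1 can be carried out, we need a necessary condition for
minimality along a line.

\stmt{lemma}{line}{Let $\phi$ be a polynomial, $\sigma>0$ and
$m(s)=\phi(s)+\sigma\nd{s}^{p+1}/(p+1)!$. If $t=0$ is a local minimizer of
$t\mapsto m(s+tv)$, then
\[
|\pd{\nabla\phi(s),v}|\le\frac{\sqrt2\,\sigma}{p!}\nd{s}^p\nr{v}
\quad\text{and}\quad
\pd{\nabla^2\phi(s)v,v}\ge-\frac{2K\sigma}{(p-1)!}\nd{s}^{p-1}\nc{v}^2 .
\]}

\begin{proof}
The triangle inequality gives
$\nd{s+tv}^{p+1}-\nd{s}^{p+1}\le(p+1)|t|\nd{s}^p\nd{v}+\calO(t^2)$. Dividing
$m(s+tv)-m(s)\ge0$ by $|t|$ and letting $t\to0$ from both sides proves the first
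inequality.

If $s=0$, the regularization term is $o(t^2)$ and the second inequality follows.
Otherwise let $\alpha=(p+1)/2$ and $a_\pm=\nd{s\pm tv}^2-\nd{s}^2$. By
\eqref{diamond}, the triangle inequality and \eqref{compare},
\[
a_++a_-\le4Kt^2\nc{v}^2
\quad\text{and}\quad
a_\pm^2\le4t^2\nd{s}^2\nd{v}^2+o(t^2)\le8Kt^2\nd{s}^2\nc{v}^2+o(t^2).
\]
Expanding $u\mapsto u^\alpha$ around $\nd{s}^2$, we obtain
\begin{align*}
\sum_\pm\big(\nd{s\pm tv}^{p+1}-\nd{s}^{p+1}\big)
&=\alpha\nd{s}^{p-1}(a_++a_-)+\tfrac12\alpha(\alpha-1)\nd{s}^{p-3}(a_+^2+a_-^2)+o(t^2)\\
&\le2p(p+1)K\nd{s}^{p-1}\nc{v}^2\,t^2+o(t^2).
\end{align*}
It remains to divide $m(s+tv)+m(s-tv)-2m(s)\ge0$ by $t^2$ and let $t\to0$.
\end{proof}

A step can therefore be found without minimizing $m_k$ globally. Let
$\phi=T_{f,p}(x_k,\cdot)$ and $s^0=0$. While $s^j$ violates \eqref{t1} or
\eqref{t2}, choose $d^j$ with $\nr{d^j}=1$ attaining $\|\nabla\phi(s^j)\|_{r,1}$
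and $v^j$ with $\nc{v^j}=1$ attaining $\lambda_c[\nabla^2\phi(s^j)]$. Then let
$s^{j+1}$ minimize $m_k$ on the union of the lines $s^j+\R d^j$ and $s^j+\R v^j$.
For $c=2$, the vector $v^j$ is simply an eigenvector.

\stmt{corollary}{exists}{This procedure finds a step satisfying
\eqref{t0}--\eqref{t2} after finitely many one-dimensional minimizations.}

\begin{proof}
The values $m_k(s^j)$ do not increase, so \eqref{t0} always holds. Suppose that
the procedure never stops. Since a test fails at $s^0$, Lemma~\ref{line} gives
$m_k(s^1)<m_k(0)$. As $m_k$ is coercive, a subsequence of $(s^j,d^j,v^j)$ converges
to some $(s,d,v)$, and $m_k(s^j)$ decreases to $m_k(s)<m_k(0)$. In particular
$s\ne0$. Taking limits in $m_k(s)\le m_k(s^{j+1})\le m_k(s^j+td^j)$ shows that $s$
minimizes $m_k$ along $d$, and likewise along $v$. By continuity, $d$ and $v$
attain $\|\nabla\phi(s)\|_{r,1}$ and $\lambda_c[\nabla^2\phi(s)]$. Since $\theta>2$
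and $s\ne0$, Lemma~\ref{line} shows that \eqref{t1} and \eqref{t2} hold strictly
at $s$. They then hold at some $s^j$, a contradiction.
\end{proof}

\section{Evaluation complexity for the \ARp\ algorithm}\label{compl-s}

Our assumptions on problem \eqref{problem} involve the norm $\nr{\cdot}$ only.

\medskip\noindent\fbox{\bf AS.1} $f$ is $p$ times continuously differentiable and,
for some $L>0$,
\[
\|\nabla^pf(x)-\nabla^pf(y)\|_{r,p}\le L\nr{x-y}\quad\text{for all }x,y\in\R^n.
\]
\noindent\fbox{\bf AS.2} For some $\Delta>0$, $f(x)\ge f(x_0)-\Delta$ for all
$x\in\R^n$.

\medskip\noindent
Under AS.1, Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
\|\nabla^jf(x+s)-\nabla_s^jT_{f,p}(x,s)\|_{r,j}\le\frac{L}{(p+1-j)!}\nr{s}^{p+1-j}
\qquad(j=0,1,2),
\end{equation}
where the left-hand side is an absolute value for $j=0$. We first examine an
iteration whose regularization parameter is large enough.

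\stmt{lemma}{success}{Suppose that AS.1 holds. If $\sigma_k\ge2L$, then iteration
$k$ terminates the algorithm or is successful. Consequently
$\sigma_k\le\sigma_{\max}:=\max[\sigma_0,2\gamma_2L]$ for all $k$.}

\begin{proof}
Let $\sigma_k\ge2L$ and suppose first that $\nd{s_k}\le\delta(\sigma_k)$. Using
\eqref{taylor}, \eqref{t1}, $\nr{s_k}\le\nd{s_k}$ and \eqref{target},
\[
\|\nabla f(x_k+s_k)\|_{r,1}\le\frac{\theta\sigma_k+L}{p!}\nd{s_k}^p\le\epsilon_1 .
\]
By \eqref{compare}, $|\pd{Av,v}|\le K\|A\|_{r,2}$ when $\nc{v}=1$. Hence
\eqref{taylor} and \eqref{t2} give
\[
\lambda_c[\nabla^2f(x_k+s_k)]\ge-\frac{K(\theta\sigma_k+L)}{(p-1)!}\nd{s_k}^{p-1}
\ge-\epsilon_2 ,
\]
and the algorithm terminates. In all cases, \eqref{t0} and \eqref{taylor} give
\begin{equation}\label{decrease}
f(x_k)-f(x_k+s_k)\ge\frac{\sigma_k-L}{(p+1)!}\nd{s_k}^{p+1}
\ge\frac{\sigma_k}{2(p+1)!}\nd{s_k}^{p+1},
\end{equation}
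which exceeds $D(\sigma_k)$ if $\nd{s_k}>\delta(\sigma_k)$. Thus $\sigma_k$ can only
increase when it is below $2L$.
\end{proof}

Summing the decreases now yields our main upper bound.

\stmt{theorem}{main}{Let $p\ge2$, suppose that AS.1--AS.2 hold, and define $\calN$
by \eqref{calN}. Then the \ARp\ algorithm returns an
$(\epsilon_1,\epsilon_2)$-point after at most
\[
24(\theta+1)^3\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)\,\calN(\sigma_{\max},K)
+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}+2
\]
evaluations, where $\sigma_{\max}=\max[\sigma_0,2\gamma_2L]$.}

\begin{proof}
Since $(j+1)^j/j!=\prod_{i=1}^j(1+1/i)^i\le e^j$, we have
\[
\frac{(p+1)!}{(p!)^{(p+1)/p}}\le e
\quad\text{and}\quad
\frac{(p+1)!}{((p-1)!)^{(p+1)/(p-1)}}\le\frac{p+1}{p}\,e^2\le12 .
\]
Hence \eqref{target} gives
$\Delta/D(\sigma_k)\le24(\theta+1)^3\calN(\sigma_{\max},K)$ for all $k$. Suppose
that $a$ successful and $b$ unsuccessful iterations have been completed. By Step~3
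and AS.2, $a\le24(\theta+1)^3\calN(\sigma_{\max},K)$. By Lemma~\ref{success},
$\sigma_0\gamma_1^a\gamma_2^b\le\sigma_{\max}$, so that
$b\log\gamma_2\le a|\log\gamma_1|+\log(\sigma_{\max}/\sigma_0)$. Each of these
iterations uses one evaluation, as do Step~0 and the final iteration.
\end{proof}

For $\sigma_0$ of the order of $L$, the bound is $\calO(1+\calN(L,K))$. Combining it
with the last part of Lemma~\ref{renorm} gives the result for Euclidean curvature.

\stmt{corollary}{eucl}{Let $p\ge2$ and $\nr{\cdot}\le\chi\|\cdot\|_2$, and suppose
that AS.1--AS.2 hold. Then the \ARp\ algorithm with the norm \eqref{moreau} finds
$x$ such that
\[
\|\nabla f(x)\|_{r,1}\le\epsilon_1
\quad\text{and}\quad
\lambda_{\min}[\nabla^2f(x)]\ge-\epsilon_2
\]
within the bound of Theorem~\ref{main} for $K=\chi^2$. For $\chi=1$ this bound has
the form \eqref{euclid}, with constants independent of $n$ and of the norm.}

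The case $\chi=1$ includes the $\ell_q$ and Schatten-$q$ norms for
$2\le q\le\infty$. For $\ell_\infty$, it saves the factor $n^{(p+1)/(2p)}$ which norm
equivalence puts on the first term of \eqref{euclid}. For $q<2$ one has
$\|\cdot\|_{r,1}\le\|\cdot\|_2$, so the Euclidean theory applies directly under the
additional Euclidean Lipschitz assumption made in \cite{GTb}.

\section{Approximate second-order minimizers for $p=2$ and $p=3$}\label{low-s}

For low degrees, no relation between the two norms is needed if $f$ is smooth in
each of them.

\medskip\noindent\fbox{\bf AS.3} AS.1 also holds for the norm $\nc{\cdot}$, with a
constant $L_c>0$.

\medskip\noindent
For $c=r$ this adds nothing, and for $c=2$ we recover the assumptions of
\cite{GTb}. We include $p=2$ because the curvature test of \cite{GTb}, which is
$\lambda_{\min}[\nabla^2f(x_k)]+\theta_2\,\omega(s)\sigma_k\nr{s}\ge0$ with a fixed
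$\theta_2$ and $\omega(s)\le1+2/\sqrt3$, cannot always be met. Indeed, take the
$\ell_1$ norm, a zero gradient and the Hessian with all entries equal to $-1/n$.
Its smallest eigenvalue is $-1$, but any step which does not increase the cubic
model has $\sigma_k\|s\|_1\le3/n$. The test therefore fails for large $n$.

The next algorithm handles curvature outside the model. It adapts the target
decrease itself, so that one parameter serves for both Lipschitz constants.

\stmt{algorithm}{alg2}{\textbf{Regularization with Symmetric Curvature Steps
(\textsf{ARSGN})}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, $D_0>0$ and $\theta>2$. Evaluate at
$x_0$ and set $k=0$.
\item[Step 1: Step calculation.] Set
\[
\delta_k=\frac{2(p+1)(\theta+1)D_k}{\epsilon_1},\qquad
\sigma_k=\frac{p!\,\epsilon_1}{(\theta+1)\delta_k^p},\qquad
t_k=2\sqrt{D_k/\epsilon_2}.
\]
With $\nr{\cdot}$ in place of $\nd{\cdot}$, find $s_k$ satisfying \eqref{t0} and
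\eqref{t1}. Evaluate at $y_k=x_k+s_k$, and return $y_k$ if it satisfies \eqref{goal}.
\item[Step 2: Curvature step.] If $\lambda_c[\nabla^2f(y_k)]<-\epsilon_2$, choose
$v_k$ with $\nc{v_k}=1$ and $\pd{\nabla^2f(y_k)v_k,v_k}\le-\epsilon_2$, and evaluate
at $y_k\pm t_kv_k$.
\item[Step 3: Update.] Let $z_k$ have the lowest value of $f$ among the points
evaluated in Steps~1 and~2. If $f(z_k)\le f(x_k)-D_k$, set
$(x_{k+1},D_{k+1})=(z_k,D_k)$. Otherwise set $(x_{k+1},D_{k+1})=(x_k,D_k/2)$.
Return to Step~1 with $k+1$ in place of $k$.
\end{description}}

Any global minimizer of the model is a valid $s_k$, because the first part of the
proof of Lemma~\ref{line} only uses the triangle inequality.

\stmt{theorem}{low-degree}{Let $p\in\{2,3\}$ and suppose that AS.1--AS.3 hold for
two arbitrary norms. Define $D_*$ and $D_{\min}$ by
\[
\frac1{D_*}=\max\Big[8(\theta+1)^{\frac32}L^{\frac1p}\epsilon_1^{-\frac{p+1}p},\;
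4L_c^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big],
\qquad D_{\min}=\min[D_0,D_*/2].
\]
Then the \textsf{ARSGN} algorithm returns an $(\epsilon_1,\epsilon_2)$-point after
at most $1+\Delta/D_{\min}+\log_2(D_0/D_{\min})$ iterations, each using at most three
evaluations.}

\begin{proof}
Consider an iteration with $D_k\le D_*$ which does not terminate. Since $2\le p\le3$,
the definitions give $\delta_k^p\le\epsilon_1/((\theta+1)L)$, and hence
$\sigma_k\ge2L$. They also give $L_ct_k^{p-1}\le\epsilon_2$. As in \eqref{decrease},
\[
f(x_k)-f(y_k)\ge\frac{\sigma_k}{2(p+1)!}\nr{s_k}^{p+1}
=D_k\Big(\frac{\nr{s_k}}{\delta_k}\Big)^{p+1}.
\]
If $\nr{s_k}>\delta_k$, the test of Step~3 is passed. Otherwise \eqref{taylor} and
\eqref{t1} give $\|\nabla f(y_k)\|_{r,1}\le\epsilon_1$, so the curvature step is
taken. The odd terms of the Taylor expansion at $y_k$ cancel when we average over
the two signs, and there is no quartic term. By AS.3,
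\[
\frac12\sum_\pm f(y_k\pm t_kv_k)
\le f(y_k)-\frac{\epsilon_2t_k^2}2+\frac{L_ct_k^{p+1}}{(p+1)!}
\le f(x_k)-\frac{\epsilon_2t_k^2}3\le f(x_k)-D_k ,
\]
and the test is passed again. Thus $D_k\ge D_{\min}$ for all $k$. The test is
therefore passed at most $\Delta/D_{\min}$ times and failed at most
$\log_2(D_0/D_{\min})$ times.
\end{proof}

\section{Lower bounds on the evaluation complexity}\label{lower-s}

When $p\ge4$, any quartic polynomial can be added to $f$ without changing $L$. We
now use this freedom to show that $K$ cannot be avoided. Throughout the section,
$c=r$ and $x_0=0$.

A \emph{deterministic method} chooses its evaluation points $x_1,x_2,\dots$ one at a
time. It may use the norm, the constants $L,\Delta,\epsilon_1,\epsilon_2$, and the
values and derivatives of all orders at the earlier points. It \emph{fails within
$N$ evaluations} if none of $x_1,\dots,x_N$ satisfies \eqref{goal}. (An output which
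has not been evaluated counts as one more point.) We write $[x]_i$ for the $i$-th
component of $x$ and $e_i$ for the $i$-th coordinate vector.

Our first hard function is essentially a concave function of the distance to the
subspace already explored, so that it keeps negative curvature in most coordinate
directions. To be smooth in our norm, it must describe this subspace by vectors
with small components. The following variant of the Gram--Schmidt process provides
them.

\stmt{lemma}{GS}{Let $N\ge1$, $B\ge1$ and $\nu>0$. There is $J>0$, independent of
$n$, with the following property. Given $z_1,\dots,z_N\in\R^n$ with
$\|z_k\|_2\le B$, one can construct pairwise orthogonal vectors $u_1,\dots,u_N$ of
Euclidean norm zero or one, with $u_k$ depending only on $z_1,\dots,z_k$, such that
\[
\|u_k\|_\infty\le\nu,\qquad
|\pd{u_l,z_k}|\le\tfrac14\ \ (l>k),\qquad
\|z_k-Pz_k\|_2\le1+\sqrt J\,\|z_k\|_\infty ,
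\]
where $P=\sum_{k=1}^Nu_ku_k^T$.}

\begin{proof}
Let $\nu_k=\nu(16NB^2)^{k-N}$ and $J=16NB^2/\nu_1^2$. We also build index sets
$\emptyset=\calI_0\subseteq\dots\subseteq\calI_N$. At stage $k$, start with
$\calI=\calI_{k-1}$ and let $y$ be the projection of $z_k$ on the orthogonal
complement of $\{u_1,\dots,u_{k-1}\}\cup\{e_i: i\in\calI\}$. While some
$|[y]_i|>\nu_k/4$, add $i$ to $\calI$ and recompute $y$. Each addition reduces
$\|y\|_2^2$ by at least $\nu_k^2/16$, so there are at most $16B^2/\nu_k^2$ of them.
Let $\calI_k$ be the final set. Put $u_k=y/\|y\|_2$ if $\|y\|_2>1/4$, and $u_k=0$
otherwise.

Then $|\calI_N|\le J$ and $\|u_k\|_\infty\le\nu_k\le\nu$. The vector $u_k$ is
orthogonal to its predecessors and vanishes on $\calI_k$. Moreover $z_k=u+e+y'$,
where $u\in\operatorname{span}\{u_1,\dots,u_k\}$, $e$ is supported in $\calI_k$ and
$\|y'\|_2\le1/4$. For $l>k$, $u_l$ is orthogonal to $u$ and $e$, which proves the
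second inequality.

Let $Q$ be the projector on the coordinates in $\calI_N$. For every $j$,
\[
\|Qu_j\|_2^2\le\nu_j^2\sum_{l>j}\frac{16B^2}{\nu_l^2}\le\frac1{16NB^2},
\]
so $\|Qu\|_2\le\|u\|_2/(4B)$ by the Cauchy--Schwarz inequality. Since
$(I-Q)u=(I-Q)(z_k-y')$, we get $\|u\|_2\le B+\frac14+\frac14\|u\|_2$. Hence
$\|u\|_2\le2B$ and $\|Qu\|_2\le1/2$. Finally,
\[
\|z_k-Pz_k\|_2\le\|z_k-u\|_2=\|Qz_k-Qu+(I-Q)y'\|_2
\le\sqrt J\,\|z_k\|_\infty+\tfrac34 .\qedhere
\]
\end{proof}

For $K\ge1$, we use the norm
\begin{equation}\label{spiky}
\nr{v}=\min_{a+b=v}\big(\|a\|_2+K^{-1/2}\|b\|_1\big).
\end{equation}
It satisfies $\nr{v}\le\|v\|_2\le\sqrt K\nr{v}$. Hence $K_{r,r}\le K$, and the norm
is Euclidean for $K=1$.

\stmt{theorem}{sharp}{For every $p\ge2$ there is $\kappa_p>0$ with the following
property. Let $K\ge1$, with $K=1$ if $p\le3$. Let
$L,\Delta,\epsilon_1,\epsilon_2>0$ satisfy
\begin{equation}\label{range}
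\kappa_p\,\Delta L^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\ge1 ,
\end{equation}
and equip $\R^n$ with the norm \eqref{spiky}. If $n$ is large enough, every
deterministic method fails within
\[
\kappa_p\,\Delta L^{\frac2{p-1}}\big(K/\epsilon_2\big)^{\frac{p+1}{p-1}}
\]
evaluations on some $C^\infty$ function satisfying AS.1--AS.2.}

\begin{proof}
We first work in normalized units. Fix an integer $N\ge K^{(p+1)/(p-1)}$ and a
gradient tolerance $\epsilon>0$, and let $S=8N$. Fix $C^\infty$ functions
$\beta:\R\to[0,1]$ and $\zeta:\R\to[0,\infty)$ such that
\[
\beta(t)=t^2\ \ (|t|\le\tfrac12),\quad \beta(t)=0\ \ (|t|\ge1),\qquad
\zeta(t)=2-t\ \ (t\le1),\quad \zeta(t)=0\ \ (t\ge2).
\]
Let $u_1,\dots,u_N$ be pairwise orthogonal vectors of Euclidean norm zero or one,
whose projector $P$ satisfies $\|Pe_i\|_2^2\le1/K$ for all $i$. For $\tau\in(0,1]$
and $M\ge0$, with $M=0$ if $p\le3$, define
\begin{align}
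w(x)&=\tau\|x\|_2^2+\|x-Px\|_2^2+\sum_{k=1}^N\beta(\pd{u_k,x})\label{w1}\\
&=(1+\tau)\|x\|_2^2-\sum_{k=1}^N\big[\pd{u_k,x}^2-\beta(\pd{u_k,x})\big],\label{w2}
\end{align}
and
\[
h(x)=S\,\zeta\big(w(x)/S\big),\qquad
f(x)=h(x)+\tfrac12\|x\|_2^2+\tfrac14M\|x\|_4^4 .
\]
Then $f\ge0$ and $f(0)=16N$.

\emph{Smoothness.} Below, $C$ denotes constants depending only on $p$. The function
$h$ vanishes near any point where $w>2S$. Where $w\le2S$, \eqref{w1} and the
orthogonality of the $u_k$ give
\[
\|\nabla w\|_2\le2\tau\|x\|_2+2\|x-Px\|_2+\sqrt N\max|\beta'|\le C\sqrt S .
\]
Hence $\|\nabla h\|_2\le C_0\sqrt S$ everywhere, for an absolute constant $C_0$. If
$\nr{v}\le1$, then $\|v\|_2\le\sqrt K$, while \eqref{spiky} and the bound on
$\|Pe_i\|_2$ give $\sum_k\pd{u_k,v}^2=\|Pv\|_2^2\le1$. Where $w\le2S$, we therefore
have
\[
\|\nabla w\|_{r,1}\le C\sqrt{SK},\qquad
\|\nabla^2w\|_{r,2}\le CK,\qquad
\|\nabla^jw\|_{r,j}\le C\quad(3\le j\le p+1).
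\]
Since $K\le S^{(p-1)/(p+1)}$, these bounds imply
$\|\nabla^jw\|_{r,j}\le CS^{1-j/(p+1)}$ for $1\le j\le p+1$. By the chain rule,
$\nabla^{p+1}h$ is a sum of at most $C$ terms. Each is $S^{1-i}\zeta^{(i)}(w/S)$
times a product of $i$ derivatives of $w$ whose orders add up to $p+1$, and so has
norm at most $CS^{1-i}S^{i-1}=C$. As $f-h$ is a polynomial of degree at most $p$,
$f$ satisfies AS.1 with a constant $\ell_p$ depending only on $p$.

\emph{Choice of the function.} Set $\Gamma=1+\epsilon+C_0\sqrt S$,
$\tau=\Gamma^{-2}$ and $B=\Gamma\sqrt{2S}$. If $p\ge4$, take $J$ from
Lemma~\ref{GS} with $\nu=(NK)^{-1/2}$ and set $M=\Gamma J^{3/2}$. Let
\begin{equation}\label{nlarge}
n\ge2\big[(2+\max|\beta''|)N+3M\Gamma^2\big].
\end{equation}
When the method asks for $x_k$, put $z_k=x_k$ if $\|x_k\|_2\le B$, and $z_k=0$
otherwise. Construct $u_k$ by Lemma~\ref{GS} if $p\ge4$, and by the ordinary
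Gram--Schmidt process (with $u_k=0$ for a zero residual) if $p\le3$. In both cases
$\|Pe_i\|_2^2\le1/K$. Answer using the function in which $u_{k+1},\dots,u_N$ are
replaced by zero.

This function agrees with the final $f$ near $x_k$. Indeed, if $\|x_k\|_2>B$, then
$w(x_k)>2S$ for both functions. Otherwise $|\pd{u_l,x_k}|\le1/4$ for $l>k$, so the
corresponding terms of \eqref{w2} vanish near $x_k$. Thus $x_1,\dots,x_N$ are the
points which the method generates on $f$.

\emph{Curvature at the evaluated points.} Let $x=x_k$ and suppose that
$\|\nabla f(x)\|_{r,1}\le\epsilon$. Then $\|\nabla f(x)\|_2\le\epsilon$, so the vector
with components $[x]_i+M[x]_i^3$ has Euclidean norm at most $\Gamma$. Hence
$\|x\|_2\le\Gamma\le B$ and $M\|x\|_\infty^3\le\Gamma$. If $p\ge4$, this gives
$\|x\|_\infty\le J^{-1/2}$, and Lemma~\ref{GS} yields $\|x-Px\|_2\le2$. If $p\le3$,
then $x=Px$. In both cases \eqref{w1} gives $w(x)\le1+4+N<S$, so that $h=2S-w$ near
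$x$. By \eqref{w2},
\[
\pd{\nabla^2f(x)e_i,e_i}
=-1-2\tau+\sum_{l=1}^N\big(2-\beta''(\pd{u_l,x})\big)[u_l]_i^2+3M[x]_i^2 .
\]
By \eqref{nlarge}, the average of these numbers over $i$ is at most $-1/2$. Since
$\nr{e_i}^2\le1/K$, we conclude that $\lambda_r[\nabla^2f(x)]\le-K/2$.

\emph{Scaling.} Let $\rho=(4\ell_p\epsilon_2/(KL))^{1/(p-1)}$ and
$\alpha=4\epsilon_2\rho^2/K$. The identity
\[
\frac{\Delta}{32\alpha}=\kappa_p\,\Delta L^{\frac2{p-1}}(K/\epsilon_2)^{\frac{p+1}{p-1}}
\]
defines a constant $\kappa_p$ depending only on $p$. By \eqref{range}, the integer
$N=\lfloor\Delta/(16\alpha)\rfloor$ satisfies
$N\ge\Delta/(32\alpha)\ge K^{(p+1)/(p-1)}$. Apply the construction to the rescaled
method, with this $N$ and $\epsilon=\rho\epsilon_1/\alpha$. The function
$\alpha f(x/\rho)$ satisfies AS.1 with constant $\alpha\ell_p\rho^{-p-1}=L$, and AS.2
because $16N\alpha\le\Delta$. At each of the first $N$ points, either its gradient
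has norm larger than $\epsilon_1$, or its curvature is at most
$-\alpha K/(2\rho^2)=-2\epsilon_2$.
\end{proof}

For the Euclidean norm, Carmon, Duchi, Hinder and Sidford
\cite[Theorem~1]{CDHS} proved that, in large enough dimension, every deterministic
method needs at least a $p$-dependent positive multiple of
$\Delta L^{1/p}\epsilon_1^{-(p+1)/p}$ evaluations to reach
$\|\nabla f\|_2\le\epsilon_1$ on some function satisfying AS.1--AS.2. This norm has
$K_{r,r}=1$. Their result and Theorems~\ref{main}, \ref{low-degree} and \ref{sharp}
(with $\sigma_0=2L$ and $D_0=D_*$) therefore give the following.

\stmt{corollary}{minimax}{Let $K\ge1$ and suppose that \eqref{range} holds. Consider
all dimensions, all norms with $K_{r,r}\le K$ and all functions satisfying
AS.1--AS.2. Up to factors depending only on $p$, the optimal worst-case number of
evaluations for finding an $(\epsilon_1,\epsilon_2)$-point deterministically is
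\[
\calN(L,1)\ \text{ if } p\in\{2,3\},
\qquad\qquad
\calN(L,K)\ \text{ if } p\ge4 .
\]}

The Euclidean instances also show that Corollary~\ref{eucl} is optimal over the norms
with $\chi=1$. The norm \eqref{spiky} was designed to give the exact power of $K$. We
next show that the obstruction is also present for the standard non-smooth norms.

\stmt{theorem}{lq}{Let $p\ge4$ and $L=\Delta=\epsilon_1=\epsilon_2=1$. There is
$\kappa_p'>0$ such that every deterministic method fails within $N$ evaluations on
some $C^\infty$ function satisfying AS.1--AS.2, provided either
\begin{itemize}
\item $\nr{\cdot}=\|\cdot\|_q$ with $1\le q<2$, and $N\le\kappa_p'\,n^{(2-q)/(4q)}$; or
\item $\nr{\cdot}=\|\cdot\|_\infty$ and $N\le\kappa_p'\lfloor\log_2n\rfloor^{1/4}$.
\end{itemize}}

\begin{proof}
We may assume that $N\ge1$. In both cases there are vectors $v_1,\dots,v_m$ such that
$\nr{\sum_iy_iv_i}=\|y\|_q$ for all $y\in\R^m$. In the first case, $m=n$ and
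$v_i=e_i$. In the second, $q=1$, $m=\lfloor\log_2n\rfloor$, and the $v_i$ are the
columns of a $\pm1$ matrix whose rows contain all $2^m$ sign patterns.

Write $x=\sum_iy_iv_i+z$ with $z$ in a fixed complementary subspace, choose a
quadratic form $\omega$ with $\omega(z)\ge\nr{z}^2$, and set
\[
\psi(x)=m\sum_{i=1}^m\Big(y_i^2-\frac1m\Big)^2+\omega(z).
\]
This quartic is nonnegative and satisfies
\begin{equation}\label{psi}
\psi(0)=1,\qquad
\pd{\nabla^2\psi(x)v_i,v_i}=12my_i^2-4,\qquad
\pd{\nabla\psi(x),x}\ge-1+2\nr{z}^2 .
\end{equation}
Let $\xi_1,\dots,\xi_N$ be independent, with a fixed even $C^\infty$ density $\varphi$
supported in $[-1,1]$. Choose $b$ such that $\int|\varphi^{(i)}|\le b^i$ for
$1\le i\le p$, and put $\rho=2bN$. When the method asks for $x_k$, choose $a_k$ with
$\|a_k\|_{r,1}\le1$ and $\pd{a_k,x_k}=\nr{x_k}$. Define $f=\psi+h$, where
\[
h(x)=2\,\E\max\Big[0,\ \max_{1\le k\le N}\big(\pd{a_k,x}-3k\rho+\rho\xi_k\big)\Big].
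\]
At $x_k$, every term of index $l>k$ lies at least $\rho$ below the term of index $k$,
whatever the values of $\xi$. Hence $f$ near $x_k$ depends only on $a_1,\dots,a_k$,
and the construction is consistent.

The function $t\mapsto\max[0,t_1,\dots,t_N]$ is $1$-Lipschitz for the $\ell_\infty$
norm, and the expectation convolves it with a product density. Take $j$ derivatives
of this convolution along directions of $\ell_\infty$ norm at most one, placing one on
the maximum and $j-1$ on the density. The latter expand into $N^{j-1}$ terms, each of
$L^1$ norm at most $(b/\rho)^{j-1}$. Hence
\[
\|\nabla^jh\|_{r,j}\le2(bN/\rho)^{j-1}\le1\qquad(2\le j\le p+1).
\]
Since $p\ge4$, $h\ge0$ and $h(0)=0$, AS.1--AS.2 hold with $L=\Delta=1$.

Suppose that $x=x_k$ satisfies \eqref{goal}. The curvature condition and \eqref{psi}
give $12my_i^2-4+1\ge-1$ for every $i$, so that $\|y\|_q\ge\frac13m^{1/q-1/2}$. By
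convexity, $\pd{\nabla h(x),x}\ge h(x)\ge2\nr{x}-8N\rho$. The gradient condition and
\eqref{psi} then give
\[
\nr{x}\ge\pd{\nabla f(x),x}\ge-1+2\nr{z}^2+2\nr{x}-8N\rho .
\]
Using $\nr{z}\le2\nr{z}^2+1$, we deduce that
\[
\tfrac13m^{1/q-1/2}\le\|y\|_q\le\nr{x}+\nr{z}\le2+8N\rho\le(2+16b)N^2 .
\]
This contradicts the bound on $N$ if $\kappa_p'=\frac12(2+16b)^{-1/2}$.
\end{proof}

\section{A randomized variant}\label{rand-s}

The Euclidean first-order lower bound of \cite{CDHS} also holds for randomized
methods. We now show that Theorem~\ref{sharp} does not. Let $c=r$, suppose that $L$
is known, and define $\delta$ by
\[
2\delta=\min\Big[\big(\epsilon_1/(4L)\big)^{1/p},\ \big(\epsilon_2/(4L)\big)^{1/(p-1)}\Big].
\]

\stmt{algorithm}{alg3}{\textbf{Random Walk on the Taylor Model (\textsf{RWGN})}
\begin{description}
\item[Step 0: Initialization.] Set $x=x_0$.
\item[Step 1: New model.] Evaluate at $x$, and set $\phi=T_{f,p}(x,\cdot)$ and $s=0$.
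Choose $t\in(0,\delta/2]$ such that
$\|\nabla^j\phi(s')-\nabla^j\phi(s'')\|_{r,j}\le\epsilon_j/4$ for $j=1,2$ whenever
$\nd{s'},\nd{s''}\le2\delta$ and $\nr{s'-s''}\le t$.
\item[Step 2: Walk.] Repeatedly apply the first rule whose condition holds.
\begin{enumerate}
\item If $\nd{s}\ge\delta$, replace $x$ by $x+s$ and go to Step~1.
\item If $\pd{\nabla\phi(s),d}<-\frac34\epsilon_1$ for some $d$ with $\nr{d}=1$,
replace $s$ by $s+td$.
\item If $\pd{\nabla^2\phi(s)v,v}<-\frac34\epsilon_2$ for some $v$ with $\nr{v}=1$,
replace $s$ by $s\pm tv$, with a uniformly random sign.
\item Otherwise, return $x+s$.
\end{enumerate}
\end{description}}

\stmt{theorem}{random}{Let $p\ge2$ and suppose that AS.1--AS.2 hold. With probability
one, the \textsf{RWGN} algorithm returns an $(\epsilon_1,\epsilon_2)$-point. Its
expected number of evaluations is at most
\[
2+\Delta\max\Big[\frac{40}{\epsilon_1\delta},\ \frac{32K}{\epsilon_2\delta^2}\Big].
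\]}

\begin{proof}
The walk stays in the ball $\nd{s}\le2\delta$, where \eqref{taylor} bounds the errors
in the gradient and Hessian by $\epsilon_1/4$ and $\epsilon_2/4$. A returned point
therefore satisfies \eqref{goal}. Let
\[
\mu=\min\Big[\frac{\epsilon_1}{40\delta},\frac{\epsilon_2}{32K}\Big]
\quad\text{and}\quad
\Phi(s)=f(x+s)+\mu\nd{s}^2 .
\]
Under rule~2, the slope of $f$ is at most $-\epsilon_1/4$ along the whole move. So $f$
decreases by at least $t\epsilon_1/4$, while $\nd{s}^2$ increases by at most
$3\sqrt2\,t\delta\le5t\delta$. Under rule~3, the second derivative of $f$ along $v$ is
at most $-\epsilon_2/4$ between the two possible end points. So $f$ decreases on
average by at least $t^2\epsilon_2/8$, while $\nd{s}^2$ increases on average by at most
$2Kt^2$, by \eqref{diamond}.

Each move thus decreases $\Phi$ in conditional expectation by at least
$\min[t\epsilon_1/8,t^2\epsilon_2/16]$. As $\Phi$ is bounded on the ball, the walk ends
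almost surely, and its end point satisfies $\E\,\Phi(s)\le\Phi(0)$. Conditionally on
the past, this gives
\[
\E f(x+s)\le f(x)-\mu\delta^2\,\mathbb{P}(\text{the walk ends by rule 1}).
\]
Summing over the walks and using AS.2, rule~1 is applied at most $\Delta/(\mu\delta^2)$
times in expectation. Adding the initial and returned points gives the bound.
\end{proof}

If $\epsilon_1\ge4L(\epsilon_2/(4L))^{p/(p-1)}$, then $\epsilon_1\ge2\delta\epsilon_2$
and this bound is
$\calO\big(1+K\Delta L^{2/(p-1)}\epsilon_2^{-(p+1)/(p-1)}\big)$. Theorem~\ref{sharp}
holds for every $\epsilon_1$. For $p\ge4$, randomization therefore gains a factor of
order at least $K^{2/(p-1)}$ over all deterministic methods in this range.

\section{Discussion}\label{disc-s}

The second-order theory of \cite{GTa,GTb} has been extended to models of every degree.
With Euclidean curvature, the Euclidean rates \eqref{euclid} hold for all norms bounded
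by the Euclidean one. With curvature measured in the given norm, they hold for all norms
if $p\le3$. If $p\ge4$, the exact worst-case price for deterministic methods is the
factor $K^{(p+1)/(p-1)}$ on the second-order term.

All our bounds count evaluations only. We have not bounded the arithmetic cost of the
steps, and computing $\lambda_r$ can be hard for non-Euclidean norms. Three further
questions remain open. The first is the exact dependence on $n$ for $\ell_1$ and
$\ell_\infty$, which our results place between two powers of $n$ and of $\log n$,
respectively. The second is whether the linear dependence on $K$ in
Theorem~\ref{random} is optimal. The third is whether AS.3 allows $\chi$ to be removed
from Corollary~\ref{eucl} when $p\ge4$, as it does when $p\le3$.

\end{document}
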